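# Market Selection of the Representative Quantile in a Two-Asset Economy with Logarithmic Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euler equations for two assets are used to estimate the quantile $\tau$ that describes the risk attitude of a representative agent. This paper asks what that number measures when investors maximize different quantiles. We study a Lucas economy with two trees, one shock per period, iid dividend shares and no short sales. A continuum of quantile maximizers have logarithmic utility and a common discount factor. If growth risk is large enough relative to share risk, there is a unique equilibrium in which continuation values are monotone in the shock, and its prices are those of a representative quantile $\tau_t$. We prove that $\tau_t$ converges almost surely. When all quantiles are present in the population, convergence is exponential, and the support of the limit is exactly an interval determined by the dividend shares and the discount factor. The initial distribution of risk attitudes has no effect on this interval. As investors become patient it shrinks to one point, which is $1/2$ for symmetric share risk. With iid growth, smoothness and a monotonicity restriction on the parameter space, the smoothed GMM estimator with a constant instrument is $\sqrt n$-normal around the limit that the market selects. No estimator based on prices and dividends is consistent for the mean of the initial distribution of risk attitudes.

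## 1 Introduction

Dynamic quantile preferences are a tractable alternative to recursive expected utility. They were developed by de Castro and Galvao (2019) and de Castro, Galvao, and Nunes (2025) from the static theory of Manski (1988) and Rostek (2010). An agent ranks uncertain continuation values by their $\tau$-quantile. The level $\tau$ describes her attitude to downside risk, while her utility function determines the elasticity of intertemporal substitution (EIS).

The econometric literature has worked toward measuring $\tau$. de Castro, Galvao, Kaplan, and Liu (2019) estimate the other preference parameters at a given quantile. de Castro, Galvao, and Ota (2026) identify $\tau$ from the Euler equations of two assets. Liu, de Castro, and Galvao (2026) estimate this representative quantile at the $\sqrt n$ rate by smoothed GMM and report a value of about $0.40$. de Castro, Cundy, Galvao, and Westenberger (2023) also find a value near the median.

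The two-asset method assumes a common $\tau$, and the assumption is demanding. When returns increase with a common shock, an agent holds both assets only if their quantile functions cross exactly at her own $\tau$. In a diverse population almost nobody does. Does a representative quantile then exist? Is it stable enough to be estimated? Does it describe the population? We answer these questions for a two-tree economy with iid dividend shares, no short sales, logarithmic utility and a common discount factor.

First, we prove an aggregation theorem. If growth is sufficiently sensitive to the shock, there is a unique equilibrium in which continuation values are monotone in the shock. At each date its prices equal those of a single quantile maximizer. Her level $\tau_t$ is a wealth-weighted quantile of the population's risk attitudes, and it moves toward the rank of each new shock.

Second, and this is the main result, we determine the long-run behavior of this equilibrium. The representative quantile converges almost surely, and wealth concentrates at its limit $\tau_\infty$. If all types are present, the law of $\tau_\infty$ has no atoms and its support is exactly an interval $[a,b]$ computed from the dividend shares and the discount factor $\delta$. The interval is the same whether initial wealth belongs mostly to cautious or to bold investors. On it, relative prices are within $O(1-\delta)$ of their values under expected logarithmic utility. In the example of Section 3, every population whose support contains $1/2$ ends with $\tau_\infty\in[0.498,0.502]$.

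Third, we derive the econometric consequences. With iid growth and the regularity conditions of Section 4, the smoothed GMM estimator with a constant instrument is $\sqrt n$-normal around $\tau_\infty$. It therefore estimates precisely a quantity that the dividend process largely determines. We also give the sharp identified set for the initial distribution of risk attitudes, and show that its mean cannot be estimated consistently from prices and dividends.

Fourth, the paper adds to the literature on equilibrium with heterogeneous investors. Giovannetti (2013) prices assets with a representative quantile agent, Embrechts, Liu, and Wang (2018) study static risk sharing with quantile-based criteria, and Nguyen (2026) studies social aggregation of quantile preferences. We know of no earlier aggregation or selection theorem for a dynamic market of quantile maximizers.

Several ingredients have precedents.

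- A price set by a marginal investor at a quantile of the wealth distribution appears in Manski (2006) and Geanakoplos (2010). In Martin and Papadimitriou (2022), the representative investor changes with past returns.
- Selection toward the Kelly rule goes back to Blume and Easley (1992). The growth rates that define $[a,b]$ are the invasion rates of Evstigneev, Hens, and Schenk-Hoppé (2006), evaluated at single-asset portfolios. Bottazzi, Dindo, and Giachini (2018) find path dependence among fixed-mix traders, and Massari (2019) shows the role of luck with a continuum of traders.
- Our wealth dynamics resemble the probabilistic bisection algorithm of Horstein (1963), and our rate argument is related to that of Waeber, Frazier, and Henderson (2013).

These results do not cover our economy. Logarithmic quantile maximizers need not be myopic, since quantiles are not additive. Almost every investor holds a single asset, so there is no Kelly investor to take over the market. Unlike in bisection, there is no true location for the process to find. The main new tool is a measure on types that increases along every path of shocks and eventually prevents $\tau_t$ from oscillating.

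Section 2 presents the model and its equilibrium, and Section 3 gives the selection theorem. Section 4 treats estimation and identification. Section 5 gives a weaker, local result for other values of the EIS, and Section 6 concludes. Proofs are in the Appendix.

*Notation.* $U$ is uniform on $[0,1]$, $\mathrm Q_\tau$ is the $\tau$-quantile, and $\mathbb 1\{\cdot\}$ is the indicator function. A cumulative distribution function (CDF) and its measure share one symbol. We write a.s. for almost surely and i.o. for infinitely often.

## 2 The Economic Model

Shocks $U_1,U_2,\dots$ are iid uniform on $[0,1]$ and generate the filtration $(\mathcal F_t)$. A history is $\mathbf u=(u_1,\dots,u_t)$, with $t\ge0$. Aggregate output starts at $Y_0>0$ and follows $Y_t=Y_{t-1}\,g(U_1,\dots,U_t)$.

There are two trees in unit supply. Tree $j$ pays $D_{jt}=s_j(U_t)Y_t$, where $s_1+s_2=1$. Its ex-dividend price is $P_{jt}>0$, and its return is $R_{j,t+1}=(P_{j,t+1}+D_{j,t+1})/P_{jt}$.

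### 2.1 The Recursive Problem

Investors differ in their type $\tau$. Initially, the types below $x$ own a fraction $W_0(x)$ of each tree. An investor of type $\tau$ with wealth $w$ solves

$$
V_\tau(w,\mathbf u)=\max_{c,\omega}\Big\{\log c+\delta\,\mathrm Q_\tau\big[V_\tau\big((w-c)\,\omega\cdot R(\mathbf u,U),\,(\mathbf u,U)\big)\big]\Big\}, \tag{1}
$$

where $0<c<w$, $\omega\ge0$ and $\omega_1+\omega_2=1$. This is the consumption and portfolio problem of Liu, de Castro, and Galvao (2026, Section 6.1) in the limiting case of unit EIS.

An *equilibrium* consists of prices, choices measurable in $\tau$, and value functions of the form

$$V_\tau(w,\mathbf u)=\frac{\log w+A_\tau(\mathbf u)}{1-\delta},\qquad A_\tau\text{ bounded and measurable}.$$

At every history, (1) holds, the choices attain the maximum, and the markets for both trees clear.

The equilibrium is *monotone* if $u\mapsto\log R_j(\mathbf u,u)+A_\tau(\mathbf u,u)$ is continuous and nondecreasing for every $\tau$, $\mathbf u$ and $j$. Thus a higher shock is good news for a holder of either tree. Monotonicity in the shock also underlies the quantile Euler equation of de Castro, Galvao, and Nunes (2025).

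In a monotone equilibrium, the quantile in (1) equals the value at $U=\tau$ for every portfolio. Hence $c=(1-\delta)w$, and $\omega$ maximizes $\omega\cdot R(\mathbf u,\tau)$. Market clearing gives $P_{1t}+P_{2t}=\delta Y_t/(1-\delta)$. With $p_{jt}=P_{jt}/(P_{1t}+P_{2t})$, returns are

$$
R_{j,t+1}=\frac{Y_{t+1}}{\delta Y_t}\,\frac{\pi_{j,t+1}}{p_{jt}},\qquad \pi_{j,t+1}=(1-\delta)s_j(U_{t+1})+\delta p_{j,t+1}. \tag{2}
$$

### 2.2 Assumptions

**Assumption 1.** The discount factor satisfies $\delta\in(0,1)$. The share $s_1:[0,1]\to(0,1)$ is continuous and strictly decreasing. The CDF $W_0$ is continuous, and its support is an interval $[\tau_L,\tau_H]\subseteq[0,1]$. Types lie in $(\tau_L,\tau_H)$.

**Assumption 2.** The function $\log g$ is bounded over all histories. For each $t$ it is continuous and nondecreasing in $(u_1,\dots,u_t)$. For every history $\mathbf u$, the map $u\mapsto g(\mathbf u,u)\,s_1(u)/s_2(u)^\delta$ is nondecreasing.

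Assumption 1 makes tree 2 the riskier asset. Assumption 2 allows persistent growth. Its last condition holds if $D_1^2/D_2$ is nondecreasing in the current shock, that is, if the log dividend of tree 2 is at most twice as sensitive as that of tree 1. The condition prevents a bad shock from benefiting an investor by making her preferred asset cheap.

### 2.3 Equilibrium

Let $W_t(x)$ be the share of date-$t$ wealth owned by types below $x$. Define $\tau_t\in(\tau_L,\tau_H)$ as the unique solution of

$$W_t(\tau_t)=s_1(\tau_t), \tag{3}$$

and let

$$\rho_j(u,x)=\delta+(1-\delta)\frac{s_j(u)}{s_j(x)}.$$

Note that $\rho_1$ is strictly increasing in $x$ and $\rho_2$ is strictly decreasing in $x$.

**Theorem 1 (Aggregation).** *Under Assumptions 1–2, a monotone equilibrium exists. All monotone equilibria have the same prices and wealth distributions. At every history:*

*(i) Prices are*
$$P_{jt}=\frac{\delta}{1-\delta}\,s_j(\tau_t)\,Y_t. \tag{4}$$

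*(ii) Types below $\tau_t$ hold only tree 1, and types above $\tau_t$ hold only tree 2. Moreover, $R_{2,t+1}\le R_{1,t+1}$ if and only if $U_{t+1}\le\tau_t$.*

*(iii) The level $\tau_{t+1}$ lies between $\tau_t$ and $U_{t+1}$. It is the unique solution of*
$$
\begin{aligned}
W_t(\tau_{t+1})\,\rho_1(U_{t+1},\tau_{t+1})&=s_1(\tau_t)&&\text{if }U_{t+1}\le\tau_t,\\
[1-W_t(\tau_{t+1})]\,\rho_2(U_{t+1},\tau_{t+1})&=s_2(\tau_t)&&\text{if }U_{t+1}\ge\tau_t.
\end{aligned}\tag{5}
$$

The prices (4) are those of an economy populated only by type $\tau_t$. By (ii), $\tau_t$ is also the level at which the conditional quantile functions of the two returns cross. It is therefore the object that the two-asset identification strategy locates.

## 3 Long-run properties

### 3.1 The selected interval

Define

$$\lambda_j(x)=\mathrm E\log\rho_j(U,x). \tag{6}$$

If prices stayed at those of a representative quantile $x$, the wealth share of an investor holding only tree $j$ would grow at rate $\lambda_j(x)$. Let $\tau^\circ$ solve $s_1(\tau^\circ)=\mathrm E\,s_1(U)$.

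**Lemma 2.** *Under Assumption 1, $\lambda_1$ is strictly increasing and $\lambda_2$ is strictly decreasing. The equations $\lambda_2(a)=0$ and $\lambda_1(b)=0$ have unique solutions, and $0<a<\tau^\circ<b<1$. For every $x\in[a,b]$,*

$$
|s_1(x)-\mathrm E\,s_1(U)|\le\frac{1-\delta}{2\delta}\cdot\frac{[s_1(0)-s_1(1)]^2}{\min\{s_1(1),s_2(0)\}}. \tag{7}
$$

The interval $[a,b]$ depends only on $\delta$ and $s_1$. For fixed $s_1$, it shrinks to $\tau^\circ$ as $\delta\to1$. If $s_1(U)$ has a symmetric distribution, then $\tau^\circ=1/2$.

### 3.2 Convergence

Let $a^*$ and $b^*$ be the points of $[\tau_L,\tau_H]$ nearest to $a$ and $b$. Then $a^*<b^*$ exactly when $(a,b)$ meets $(\tau_L,\tau_H)$.

**Theorem 3 (Selection).** *Under Assumptions 1–2, the monotone equilibrium has the following properties.*

*(i) Almost surely, $\tau_t$ converges to a limit $\tau_\infty$, and $W_t$ converges weakly to the point mass at $\tau_\infty$.*

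*(ii) The support of the law of $\tau_\infty$ is exactly $[a^*,b^*]$. In particular, it is $[a,b]$ for every $W_0$ whose support contains $[a,b]$.*

*(iii) If $a^*<b^*$, the law of $\tau_\infty$ has no atoms, and*
$$\limsup_{t\to\infty}\ t^{-1}\log|\tau_t-\tau_\infty|<0\quad\text{a.s.}$$

The population affects the set of possible limits only through its two most extreme types. If its support misses $(a,b)$, the market selects the extreme type nearest to that interval.

With a representative agent, suitable choices of $\tau$ produce any relative price $p_1$ between $s_1(1)$ and $s_1(0)$. With heterogeneous agents and $a^*<b^*$, most of this freedom disappears in the long run. By (7), the limiting price is within $O(1-\delta)$ of $\mathrm E\,s_1(U)$, its value under expected logarithmic utility.

For example, take $s_1(u)=0.51-0.02u$, growth $g(u)=s_2(u)/s_1(u)$ and $\delta=0.95$. Assumption 2 holds. Whenever the support of $W_0$ contains $1/2$, (7) gives $|\tau_\infty-1/2|<0.0011$ a.s. This is true even if types below $0.1$ own 99% of initial wealth.

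The proof rests on a reinforcement effect. Each time $\tau_t$ passes an investor, she exchanges her tree for the other one at a price she finds favorable. These trades raise the local concentration of wealth, measured by $\nu_t$ in the Appendix, and nothing ever lowers it. A region crossed many times therefore becomes hard to cross. Inside $(a,b)$, the single-asset holders on both sides also lose wealth share on average, so $\tau_t$ is eventually trapped.

## 4 Large sample properties

An econometrician observes aggregate consumption and both returns for $n$ periods of the monotone equilibrium. She fits the representative-agent model with discount factor $d$, curvature $\gamma$ and quantile $\tau$. The log Euler residuals are

$$\Lambda_{jt}(d,\gamma)=\log d-\gamma\log(Y_t/Y_{t-1})+\log R_{jt}.$$

With a constant instrument, the smoothed moments of Liu, de Castro, and Galvao (2026) are

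$$
\hat M_{nj}(d,\gamma,\tau)=\frac1n\sum_{t=1}^n\tilde I\big(-\Lambda_{jt}(d,\gamma)/h_n\big)-\tau,\qquad j=1,2. \tag{8}
$$

### 4.1 Assumptions

**Assumption 3.**

(i) $\tilde I(v)=\int_{-\infty}^v\tilde I'$, where $\tilde I'$ is a bounded symmetric kernel of order $r\ge2$ supported on $[-1,1]$. The bandwidth satisfies $\sqrt n\,h_n\to\infty$ and $\sqrt n\,h_n^r\to0$.

(ii) Growth depends only on the current shock. The functions $g$ and $s_1$ are $r$ times continuously differentiable on $[0,1]$, and $s_1'<0$.

(iii) The parameter space is $(0,\infty)\times\Gamma\times\mathcal T$. The set $\mathcal T\subset(0,1)$ is compact and contains $[a,b]$ in its interior. The set $\Gamma\subset(0,1)$ is nonempty and compact, and $(g^{1-\gamma}s_1)'>0$ on $[0,1]$ for all $\gamma\in\Gamma$.

The restriction on $\Gamma$ makes both residuals strictly increasing in the shock, as the fitted Euler equations require. By Assumption 2, it holds for all small $\gamma>0$.

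Although $\Gamma$ excludes the true value $\gamma=1$, the fitted model describes the limiting economy exactly. With iid growth, a representative agent with parameters $(\delta g(\tau_\infty)^{\gamma-1},\gamma,\tau_\infty)$ generates the limiting prices (see Proposition 6). Thus $d$ and $\gamma$ are not separately identified in that economy.

At the true values $(d,\gamma)=(\delta,1)$, the residual of tree 1 decreases in the shock. After its sign is reversed, both unsmoothed moments give the estimator

$$\tilde\tau=\frac1n\sum_{t=1}^n\mathbb 1\{R_{2t}\le R_{1t}\}.$$

### 4.2 Asymptotic normality

**Theorem 4.** *Let Assumptions 1–3 hold and $a^*<b^*$. Let $(\hat d,\hat\gamma,\hat\tau)$ be any estimator in the parameter space with $\hat M_n(\hat d,\hat\gamma,\hat\tau)=o_p(n^{-1/2})$. This includes any GMM minimizer whose weighting matrix has a positive definite probability limit. Then*

$$\frac{\sqrt n\,(\hat\tau-\tau_\infty)}{\sqrt{\hat\tau(1-\hat\tau)}}\xrightarrow{d}\mathrm N(0,1).$$

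*The same conclusion holds for $\tilde\tau$.*

The resulting confidence interval covers $\tau_\infty$ with the nominal asymptotic probability. By Theorem 3, this target is random and lies in $[a,b]$.

### 4.3 Identification

Could another method recover the distribution of risk attitudes from market data? The next result describes everything those data reveal.

**Theorem 5.** *Let Assumptions 1–2 hold, with $\delta$, $s_1$ and $g$ known. Suppose that all prices and dividends of the monotone equilibrium are observed from date 0.*

*(i) Along a given sequence of shocks, another distribution $\widetilde W_0$ satisfying Assumption 1 generates the same observations as $W_0$ if and only if $\widetilde W_0(\tau_t)=W_0(\tau_t)$ for all $t\ge0$.*

*(ii) For every $W_0$ there is such a $\widetilde W_0$, with the same support, for which no estimator of the initial mean risk attitude $\int\tau\,dW_0(\tau)$ is consistent under both distributions.*

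An infinite history therefore reveals $W_0$ only along one a.s. convergent sequence of points.

## 5 Other elasticities of substitution

When the EIS differs from one, saving rates vary with $\tau$, and we do not prove an analogue of Theorem 3. The same interval, computed with a growth-adjusted discount factor, still governs whether nearby types can invade a representative-agent economy.

**Proposition 6.** *Let Assumptions 1–2 hold, with growth depending only on the current shock. Let utility be $c^{1-\gamma}/(1-\gamma)$, with $\gamma>0$ and $\gamma\ne1$, and let the discount factor be $d>0$. Fix $\tau^*\in(0,1)$ with $\beta=d\,g(\tau^*)^{1-\gamma}<1$. Then*
$$P_{jt}=\frac{\beta}{1-\beta}s_j(\tau^*)Y_t$$
*are equilibrium prices, with homogeneous value functions, when all investors have type $\tau^*$.*

*Let $[a_\beta,b_\beta]$ be the interval of Lemma 2 with $\beta$ in place of $\delta$. Consider a price taker with the same $(d,\gamma)$, type $\tau$ and wealth $w_t$.*

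*(i) If $\tau^*<a_\beta$, then $w_t/Y_t\to\infty$ a.s. for every $\tau>\tau^*$ close enough to $\tau^*$. If $\tau^*>b_\beta$, the same holds for every $\tau<\tau^*$ close enough to $\tau^*$.*

*(ii) If $a_\beta<\tau^*<b_\beta$, then $w_t/Y_t\to0$ a.s. for every $\tau\ne\tau^*$ close enough to $\tau^*$.*

## 6 Conclusion

In the economy studied here, a representative quantile exists and settles down. Under the conditions of Section 4 it can be estimated at the parametric rate. When the population is diverse enough, however, the range of its possible limits is set by dividends and patience. A value near the median can then reflect symmetric share risk, whatever the typical investor's attitude. It should not be held fixed in counterfactuals that change the dividend process.

The global results require unit EIS, two trees and iid dividend shares, and uniqueness is established only among monotone equilibria. The results concern long aggregate time series. Selection may be slow, as Yan (2008) found for beliefs, and we make no claim about estimates from short household panels. Persistent shares, more assets and the global dynamics for other values of the EIS remain open.

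## Appendix A. Proofs

"By symmetry" means exchanging the two trees and reflecting $[0,1]$. We use it only in arguments that do not involve $g$.

### A.1 Equilibrium

Let $\mathcal W$ be the set of continuous CDFs with support $[\tau_L,\tau_H]$, with the uniform norm. For $W\in\mathcal W$, let $m(W)\in(\tau_L,\tau_H)$ solve $W(m)=s_1(m)$.

**Lemma 7.** *Fix $W\in\mathcal W$, and write $m=m(W)$ and $p_j=s_j(m)$. For each $u\in[0,1]$ there is exactly one $W'\in\mathcal W$ such that, with $m'=m(W')$ and $\pi_j=(1-\delta)s_j(u)+\delta s_j(m')$,*

$$\frac{dW'}{dW}=\frac{\pi_1}{p_1}\ \text{ below }m,\qquad\frac{dW'}{dW}=\frac{\pi_2}{p_2}\ \text{ above }m.$$

*The map $T(W,u)=W'$ is continuous. The point $m'$ is given by (5), lies between $m$ and $u$, and is continuous and nondecreasing in $u$. As functions of $u$:*

- *$\pi_1$ is strictly decreasing and equals $p_1$ at $u=m$;*
- *$\pi_1/s_1(u)$ is nondecreasing and $\pi_2/s_2(u)$ is nonincreasing.*

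*Proof.* A candidate $x$ for $m'$ determines $\pi_j=s_j(x)\rho_j(u,x)$, and hence $W'$. The requirement $W'(x)=s_1(x)$ reads

$$W(x)\rho_1(u,x)=p_1\ \text{ if }x\le m,\qquad[1-W(x)]\rho_2(u,x)=p_2\ \text{ if }x\ge m.$$

The left side of the first equation is continuous in $x$, vanishes at $\tau_L$, and is strictly increasing where positive. At $x=m$ it equals $p_1\rho_1(u,m)$. So it has a root in $[0,m]$ exactly when $u\le m$, and the root is unique. The root is at least $u$, because $W(u)\rho_1(u,u)=W(u)\le p_1$. The second equation is symmetric, and at $u=m$ both roots equal $m$.

This proves existence and uniqueness. Both $m$ and $m'$ are unique zeros in $[0,1]$ of jointly continuous functions, so they and $T$ are continuous.

Let $u\le m$. Since $\rho_1$ decreases in $u$, the root $m'$ is nondecreasing in $u$. Then $\rho_1(u,m')=p_1/W(m')$ is nonincreasing, so $k(u)=s_1(m')/s_1(u)\le1$ is nondecreasing. It follows that

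$$\frac{s_2(m')}{s_2(u)}=1+[1-k(u)]\frac{s_1(u)}{s_2(u)}$$

is nonincreasing. The range $u\ge m$ is symmetric. The remaining claims follow from the formula for $\pi_j$. ∎

Write $r_j(W,u)=\pi_j/p_j$, which is bounded away from zero and infinity. For a type $\tau$, put $W^0=W$ and $W^{k+1}=T(W^k,\tau)$, and define

$$B_\tau(W)=\sum_{k\ge0}\delta^{k+1}\log\max_jr_j(W^k,\tau).$$

**Lemma 8.** *Let $W,\widetilde W\in\mathcal W$ satisfy $d\widetilde W\le K\,dW$. Suppose that $m(W)$ and $m(\widetilde W)$ are both at most $\tau$ or both at least $\tau$. Then $B_\tau(\widetilde W)\ge B_\tau(W)-\delta\log K$.*

*Proof.* By symmetry, suppose both are at most $\tau$. Note that $K\ge1$. By Lemma 7, $m_k=m(W^k)$ is nondecreasing and at most $\tau$, and $r_2(W^k,\tau)\ge1\ge r_1(W^k,\tau)$. Put

$$G_k=\prod_{i<k}r_2(W^i,\tau),\qquad f_k=1-W(m_k).$$

For $x\ge m_k$ we have $1-W^k(x)=G_k[1-W(x)]$. Thus $s_2(m_k)=G_kf_k$, and the nondecreasing sequence $G_k$ is bounded by $1/[1-W(\tau)]$. Substituting into the definition of $r_2$ gives

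$$f_k=f_{k+1}\,\rho_2(\tau,m_{k+1}),\qquad G_{k+1}(f_k-\delta f_{k+1})=(1-\delta)s_2(\tau). \tag{A.1}$$

Use tildes for the corresponding objects under $\widetilde W$. We show by induction that $\tilde f_k\le Kf_k$.

- If $\tilde m_k\ge m_k$, then $\tilde f_k\le K[1-W(\tilde m_k)]\le Kf_k$.
- If $k=0$ and $\tilde m_0<m_0$, then $\tilde f_0=s_2(\tilde m_0)<s_2(m_0)=f_0$.
- If $k\ge1$ and $\tilde m_k<m_k$, then $\tilde f_k=\tilde f_{k-1}/\rho_2(\tau,\tilde m_k)\le Kf_{k-1}/\rho_2(\tau,m_k)=Kf_k$.

Summation by parts gives $B_\tau(W)=\delta(1-\delta)\sum_{k\ge0}\delta^k\log G_{k+1}$. By Jensen's inequality and (A.1) for $\widetilde W$,

$$
\begin{aligned}
\exp\frac{B_\tau(W)-B_\tau(\widetilde W)}{\delta}
&\le(1-\delta)\sum_{k\ge0}\delta^k\frac{G_{k+1}}{\tilde G_{k+1}}
=\frac1{s_2(\tau)}\sum_{k\ge0}\delta^kG_{k+1}(\tilde f_k-\delta\tilde f_{k+1})\\
&=\frac1{s_2(\tau)}\Big[G_1\tilde f_0+\sum_{k\ge1}\delta^k(G_{k+1}-G_k)\tilde f_k\Big].
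\end{aligned}
$$

The last expression is linear in $\tilde f$ with nonnegative coefficients. By (A.1), it equals one when $\tilde f$ is replaced by $f$. It is therefore at most $K$. ∎

**Proof of Theorem 1.** *Existence.* Define $W(\mathbf u)$ by iterating $T$ from $W_0$, and define prices by (4). Returns then satisfy (2). Put

$$A_\tau(\mathbf u)=\log(1-\delta)+\sum_{k\ge1}\delta^k\log g(\mathbf u,\underbrace{\tau,\dots,\tau}_{k})+B_\tau(W(\mathbf u)).$$

This function is bounded. It is continuous in $\mathbf u$ because its series converge uniformly.

Fix $\mathbf u$ and $W=W(\mathbf u)$. Let $\Delta$ denote an increment as the next shock rises from $u$ to $\tilde u$. The density of $T(W,\tilde u)$ with respect to $T(W,u)$ is at most $\exp(\Delta\log\pi_2)$. If the two resulting values of $m'$ lie on the same side of $\tau$, Lemma 8 gives

$$\Delta B_\tau(T(W,\cdot))\ge-\delta\,\Delta\log\pi_2.$$

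Otherwise, split $[u,\tilde u]$ at a shock for which $m'=\tau$, and add the two inequalities.

The growth series in $A_\tau$ is nondecreasing in the shock, and $\Delta\log\pi_2\ge\Delta\log\pi_1$. Lemma 7 and Assumption 2 now give, for both $j$,

$$\Delta[\log R_j+A_\tau]\ge\Delta\log g+\Delta\log\pi_1-\delta\,\Delta\log\pi_2\ge\Delta\log\frac{g\,s_1}{s_2^\delta}\ge0.$$

Hence the quantile in (1) is the value at $U=\tau$. The optimal consumption is $(1-\delta)w$, and (1) reduces to

$$A_\tau(\mathbf u)=(1-\delta)\log(1-\delta)+\delta\Big[\log g(\mathbf u,\tau)+\log\max_jr_j(W,\tau)+A_\tau(\mathbf u,\tau)\Big],$$

which holds by construction.

Since $\pi_1$ crosses $p_1$ strictly at $u=m(W)$, portfolios and returns are as in (ii). By induction, total wealth is $Y_t/(1-\delta)$ and its distribution is $W(\mathbf u)$. Spending on tree 1 is $\delta W_t(\tau_t)Y_t/(1-\delta)=P_{1t}$, and the remaining savings equal $P_{2t}$. So markets clear.

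*Uniqueness.* Take any monotone equilibrium. Each type's wealth share is multiplied by a convex combination of $\pi_1/p_1$ and $\pi_2/p_2$. Thus the wealth distribution $W$ at any history belongs to $\mathcal W$. Market clearing reads $p_1=\int\omega_{1,\tau}\,dW(\tau)$. We claim that at every history and for every $x$,

$$p_1\ge\max\{W(x),s_1(x)\}\quad\Longrightarrow\quad\pi_1(u)<p_1\ \text{ for all }u>x. \tag{A.2}$$

Suppose instead that $\pi_1(u)\ge p_1$ for some $u>x$. Use primes for the history extended by $u$. Since $s_1(u)<s_1(x)\le p_1\le\pi_1(u)$, equation (2) gives

$$p_1'>\pi_1(u),\qquad p_1'-s_1(x)>\frac{p_1-s_1(x)}{\delta}\ge0.$$

No type's wealth share grows by a factor above $\pi_1(u)/p_1$. Therefore $W'(x)\le W(x)\pi_1(u)/p_1\le\pi_1(u)<p_1'$. By market clearing, some type $u'>x$ holds tree 1 at the new history. Her optimality requires $\pi_1'(u')\ge p_1'$.

The same violation of (A.2) thus occurs at the new history. Repeating the argument makes $p_1-s_1(x)$ grow geometrically from a positive value. This is impossible, so (A.2) holds. By symmetry, $p_1\le\min\{W(x),s_1(x)\}$ implies $\pi_1(u)>p_1$ for all $u<x$.

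Take $x=m(W)$. If $p_1>W(x)=s_1(x)$, then by (A.2) no type above $x$ holds tree 1. This forces $p_1\le W(x)$, a contradiction. The case $p_1<W(x)$ is symmetric. Hence $p_1=s_1(m(W))$ at every history, and the two implications give the portfolios in (ii). By Lemma 7, the next wealth distribution must be $T(W,u)$. ∎

### A.2 Selection

**Proof of Lemma 2.** Continuity and strict monotonicity of $\lambda_j$ are inherited from $\rho_j$. Since $\rho_1(U,1)>1$ and $\rho_2(U,0)>1$ a.s., we have $\lambda_1(1)>0$ and $\lambda_2(0)>0$. Since $\mathrm E\rho_j(U,\tau^\circ)=1$, Jensen's inequality gives $\lambda_j(\tau^\circ)<0$. This locates $a$ and $b$.

For $v\ge\delta$ we have $\log v\ge(v-1)-(v-1)^2/(2\delta)$. Taking $v=\rho_1(U,b)$ and using $\lambda_1(b)=0$,

$$0<\mathrm E\,s_1(U)-s_1(b)\le\frac{1-\delta}{2\delta}\,\frac{\mathrm E[s_1(U)-s_1(b)]^2}{s_1(b)}.$$

This bound and the symmetric one at $a$ imply (7). ∎

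To study the dynamics, define

$$L_t(x)=\frac{W_t(x)}{s_1(\tau_t)},\qquad H_t(x)=\frac{1-W_t(x)}{s_2(\tau_t)},\qquad\mu_t(x)=\min\{L_t(x),H_t(x)\}\le1.$$

We have $L_t(x)<1$ exactly when $x<\tau_t$, and $H_t(x)<1$ exactly when $x>\tau_t$. Thus $\mu_t=L_t$ to the left of $\tau_t$ and $\mu_t=H_t$ to the right. By Lemma 7,

$$
\begin{aligned}
L_{t+1}(x)&=L_t(x)\,\rho_1(U_{t+1},\tau_{t+1})&&\text{if }x\le\tau_t,\\
H_{t+1}(x)&=H_t(x)\,\rho_2(U_{t+1},\tau_{t+1})&&\text{if }x\ge\tau_t.
\end{aligned}\tag{A.3}
$$

Let $I_t$ be the closed interval with endpoints $\tau_t$ and $\tau_{t+1}$, and let $\bar\rho=\max_{j,u,x}\rho_j(u,x)$. Then

$$x\in I_t\quad\Longrightarrow\quad\mu_t(x)\ge1/\bar\rho. \tag{A.4}$$

Indeed, if $\tau_t\le x\le\tau_{t+1}$, then $1\le H_{t+1}(x)\le\bar\rho H_t(x)$. The other case is symmetric.

The central object is the measure on $(\tau_L,\tau_H)$ given by

$$d\nu_t(x)=\max\Big\{\frac{s_1(x)}{W_t(x)},\frac{s_2(x)}{1-W_t(x)}\Big\}\,dW_t(x).$$

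The first term is the larger below $\tau_t$, and the second is the larger above it. Since $s_j\le1$, integration gives

$$\mu_t(x)\le e^{-\nu_t(J)}\quad\text{for every interval }J\text{ lying between }\tau_t\text{ and }x. \tag{A.5}$$

In particular, $\nu_t(I_t)\le\log\bar\rho$ by (A.4).

**Lemma 9 (Reinforcement).** *For every sequence of shocks, $\nu_{t+1}\ge\nu_t$. Moreover:*

*(i) On $I_t$, $\ d\nu_{t+1}-d\nu_t\ge|s_1(x)-s_1(\tau_{t+1})|\,d\nu_0$.*

*(ii) $\nu_{t+1}(I_t)-\nu_t(I_t)\ge2(1-\delta)^2[s_1(U_{t+1})-s_1(\tau_{t+1})]^2$.*

*Proof.* Write $W'=W_{t+1}$ and $p'=s_1(\tau_{t+1})$. Below $\tau_t$, the function $W'$ is a constant multiple of $W_t$, so $d\nu_t=s_1\,dW'/W'$. Likewise, $d\nu_t=s_2\,dW'/(1-W')$ above $\tau_t$.

These are the two terms in the maximum that defines $\nu_{t+1}$, and the maximizing term changes only on $I_t$. Therefore

$$d\nu_{t+1}-d\nu_t=\mathbb 1\{x\in I_t\}\frac{|s_1-W'|}{W'(1-W')}\,dW'\ge0.$$

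The function $s_1$ decreases, $W'$ increases, and both equal $p'$ at $\tau_{t+1}$. Hence $|s_1-W'|=|s_1-p'|+|W'-p'|$.

For (i), keep the first summand and use $dW'/[W'(1-W')]\ge d\nu_t\ge d\nu_0$. For (ii), keep the second and use $W'(1-W')\le1/4$. The integral is then at least $2[W'(\tau_t)-p']^2$. Finally,

$$W'(\tau_t)-p'=\pi_{1,t+1}-p'=(1-\delta)[s_1(U_{t+1})-p'].\qquad∎$$

Call a sequence of shocks *rich* if the following holds for every closed interval with rational endpoints and every rational $\varepsilon\in(0,1/2)$. If $\tau_t$ visits the interval i.o., then infinitely many visits are followed by $U_{t+1}\notin[\varepsilon,1-\varepsilon]$. Almost every sequence is rich, by the conditional Borel–Cantelli lemma. Every sequence with values in $\{0,1\}$ is rich.

Write $\underline\tau=\liminf_t\tau_t$ and $\overline\tau=\limsup_t\tau_t$.

**Lemma 10.** *Suppose that the sequence of shocks is rich and $\underline\tau<y<z<\overline\tau$. Then along some infinite sequence of dates, $\tau_t\in(y,z)$ and $\mu_t(y)+\mu_t(z)\to0$.*

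*Proof.* We first show that $\nu_t(J)\to\infty$ for every nonempty open interval $J\subset(\underline\tau,\overline\tau)$. Choose rationals $x_0<x_1<x_2<x_3$ in $J$. Say that step $t$ *jumps* an interval if $I_t$ contains it.

The measure $\nu_0$ charges every open subinterval of $J$. By Lemma 9(i), each jump of one of the intervals $[x_i,x_{i+1}]$ therefore raises $\nu_t(J)$ by at least a fixed positive amount. So we may assume that there are only finitely many such jumps.

Since $\tau_t$ passes from below $x_0$ to above $x_3$ i.o., it then visits $[x_1,x_2]$ i.o. After every sufficiently late visit, $\tau_{t+1}\in(x_0,x_3)$, so $I_t\subset J$. Take a positive rational $\varepsilon<\min\{x_0,1-x_3\}$. Infinitely many of these visits are followed by $U_{t+1}\notin[\varepsilon,1-\varepsilon]$. By Lemma 9(ii), each of them raises $\nu_t(J)$ by at least a fixed positive amount. Thus $\nu_t(J)\to\infty$.

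Now choose $y<y'<z'<z$. The masses of $(y,y')$, $(y',z')$ and $(z',z)$ all diverge. Since $\nu_t(I_t)\le\log\bar\rho$, the interval $[y',z']$ is jumped only finitely often, and so it is visited i.o. At those dates, (A.5) gives the conclusion. ∎

**Lemma 11.** *Let $a<y<z<b$. There are $\theta>0$ and $\kappa\in(0,1)$ such that, for all $x\in[0,1]$ and $t\ge N$,*

$$\mathrm P\big(x\in I_t,\ \tau_k\in[y,z]\text{ for }N\le k\le t\mid\mathcal F_N\big)\le\kappa^{t-N}[\bar\rho\,\mu_N(x)]^\theta. \tag{A.6}$$

*Consequently, on $\{\tau_N\in[y,z]\}$,*

$$\mathrm P\big(\tau_k\notin[y,z]\text{ for some }k>N\mid\mathcal F_N\big)\le\frac{\bar\rho^{\,\theta}}{1-\kappa}\big[\mu_N(y)^\theta+\mu_N(z)^\theta\big]. \tag{A.7}$$

*Proof.* Both $\lambda_1(z)$ and $\lambda_2(y)$ are negative. So for small $\theta>0$,

$$\kappa=\max\{\mathrm E\rho_1(U,z)^\theta,\ \mathrm E\rho_2(U,y)^\theta\}<1.$$

Suppose $\tau_{t+1}\in[y,z]$. If $x\le\tau_t$, then (A.3) gives $\mu_{t+1}(x)\le L_{t+1}(x)\le\mu_t(x)\rho_1(U_{t+1},z)$. If $x>\tau_t$, it gives $\mu_{t+1}(x)\le\mu_t(x)\rho_2(U_{t+1},y)$. Which case applies is known at date $t$. By induction,

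$$\mathrm E\big[\mu_t(x)^\theta\,\mathbb 1\{\tau_k\in[y,z],\ N\le k\le t\}\mid\mathcal F_N\big]\le\kappa^{t-N}\mu_N(x)^\theta.$$

Markov's inequality and (A.4) yield (A.6). If the first exit occurs at date $t+1$, then $I_t$ contains $y$ or $z$. Summing (A.6) over $t$ gives (A.7). ∎

**Lemma 12.** *Fix $x\in[0,1]$. The following event has probability zero: $\tau_t\le x$ i.o., $\tau_t\ge x$ i.o., and either $\underline\tau>a$ or $\overline\tau<b$.*

*Proof.* By symmetry and countability, it suffices to fix $N$ and a rational $y\in(a,1)$ and show that

$$E=\{\tau_k\ge y\text{ for all }k\ge N\}\cap\{\tau_k\le x\text{ i.o.}\}\cap\{\tau_k\ge x\text{ i.o.}\}$$

is null. Let $S_t$ be the event that $\prod_{k=t+1}^n\rho_2(U_k,y)<1$ for all $n>t$. It is independent of $\mathcal F_t$. Its probability $q$ is positive, because a random walk with negative mean stays strictly negative with positive probability.

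Let $t\ge N$. Suppose that $\tau_t\le x$, that $S_t$ occurs, and that $\tau_k\ge y$ for all $k>t$. Induction using (A.3) gives $H_n(x)<1$, and hence $\tau_n<x$, for every $n>t$. So $E$ fails. Therefore $\mathrm P(E\mid\mathcal F_t)\le1-q$ on $\{\tau_t\le x\}$.

On $E$ this bound holds i.o. But Lévy's zero–one law says that $\mathrm P(E\mid\mathcal F_t)\to1$ a.s. on $E$. Thus $\mathrm P(E)=0$. ∎

**Proof of Theorem 3.** *Step 1: convergence.* Apply Lemma 12 at every rational $x$. Up to a null set, $\underline\tau<\overline\tau$ then implies the event $E=\{\underline\tau\le a,\ \overline\tau\ge b\}$.

Fix $a<y<z<b$. Almost surely on $E$, Lemma 10 supplies dates at which $\tau_t\in(y,z)$ and the right side of (A.7) tends to zero. Since $E$ requires a later exit from $[y,z]$, we have $\mathrm P(E\mid\mathcal F_t)\to0$ along those dates. Lévy's law gives $\mathrm P(E)=0$. Hence $\tau_t\to\tau_\infty$ a.s.

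By uniform continuity of $\log\rho_j$ and the uniform strong law of large numbers,

$$\frac1t\sum_{k=1}^t\log\rho_j(U_k,\tau_k)\to\lambda_j(\tau_\infty)\quad\text{a.s.} \tag{A.8}$$

Together with (A.3), this gives

$$
\begin{aligned}
t^{-1}\log L_t(x)&\to\lambda_1(\tau_\infty)&&\text{for }\tau_L<x<\tau_\infty,\\
t^{-1}\log H_t(x)&\to\lambda_2(\tau_\infty)&&\text{for }\tau_\infty<x<\tau_H.
\end{aligned}\tag{A.9}
$$

*Step 2: location.* If $\tau_\infty>\max\{b,\tau_L\}$, the first limit in (A.9) is positive. This contradicts $L_t(x)\le1$ for large $t$. Since also $\tau_\infty\le\tau_H$, we get $\tau_\infty\le b^*$. By symmetry, $\tau_\infty\ge a^*$.

Suppose $a^*=b^*$. Then either $\tau_\infty=\tau_H\le a$ or $\tau_\infty=\tau_L\ge b$. In the first case $\lambda_1(\tau_\infty)<0$, so $W_t(x)\to0$ for all $x<\tau_H$. The second case is symmetric. This proves the theorem when $a^*=b^*$.

From now on $a^*<b^*$, so that $[a^*,b^*]=[a,b]\cap[\tau_L,\tau_H]$.

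*Step 3: no atoms.* Fix $x\in[a^*,b^*]$. We show that, a.s. on $\{\tau_\infty=x\}$, we have $\tau_t\ge x$ i.o. Suppose instead that $\tau_t<x$ for all $t\ge N$.

If $x>a$, consider the infinitely many dates $t>N$ at which $\tau_t=\max_{N\le k\le t}\tau_k$. At such a date, (A.3) applied at the point $\tau_t$ gives

$$1=H_t(\tau_t)=H_N(\tau_t)\prod_{k=N+1}^t\rho_2(U_k,\tau_k)\le\prod_{k=N+1}^t\rho_2(U_k,\tau_k).$$

The product tends to zero by (A.8), since $\lambda_2(x)<0$. This is a contradiction.

If $x=a$, then $a<\tau_H$, so $H_N(a)>0$. For all $t>N$,

$$1\ge H_t(a)\ge H_N(a)\prod_{k=N+1}^t\rho_2(U_k,a).$$

The logarithm of the product is a centered, nondegenerate random walk. It is a.s. unbounded above, which is again a contradiction.

By symmetry, we also have $\tau_t\le x$ i.o., a.s. on $\{\tau_\infty=x\}$. Every $x$ satisfies $x>a$ or $x<b$, so Lemma 12 gives $\mathrm P(\tau_\infty=x)=0$.

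In particular, $\tau_\infty\in(a^*,b^*)$ a.s. Both limits in (A.9) are then negative, which completes the proof of (i).

*Step 4: full support.* Fix $a^*<y<z<b^*$. From any state, repeating the shock $1$ drives $\tau_t$ up to $\tau_H$. Indeed, $\tau_t$ is then nondecreasing. If its limit were $x<\tau_H$, then for $x'\in(x,\tau_H)$ the quantity $H_t(x')\in(0,1)$ would grow by a factor of at least $\rho_2(1,x)>1$ at every step, which is impossible. Likewise, repeating the shock $0$ drives $\tau_t$ down to $\tau_L$.

Alternating long blocks of zeros and ones therefore gives a rich sequence with $\underline\tau<y<z<\overline\tau$. By Lemma 10, along this sequence there is a date $N$ at which $\tau_N\in(y,z)$ and the right side of (A.7) is below $1/2$.

By continuity of $T$, both strict conditions hold on a relatively open set of histories in $[0,1]^N$. This set has positive probability. Hence $\mathrm P(\tau_\infty\in[y,z])>0$, which proves (ii).

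*Step 5: rate.* For rationals $a<y<z<b$ and an integer $N$, let $E=\{\tau_k\in[y,z]\text{ for all }k\ge N\}$. By Step 3, the union of these countably many events has probability one. Integrating (A.6) over $x\in[0,1]$ gives

$$\mathrm E\big[|\tau_{t+1}-\tau_t|\,\mathbb 1_E\big]\le\bar\rho^{\,\theta}\kappa^{t-N},\qquad t\ge N.$$

So $\sum_t\kappa^{-t/2}|\tau_{t+1}-\tau_t|<\infty$ a.s. on $E$. It follows that $|\tau_t-\tau_\infty|=O(\kappa^{t/2})$ there, which completes (iii). ∎

### A.3 Estimation and identification

**Proof of Theorem 4.** Let $F_n$ be the empirical CDF of $U_1,\dots,U_n$, and let $\mathbb G_n(x)=\sqrt n[F_n(x)-x]$. By Donsker's theorem, $\sup_x|\mathbb G_n(x)|=O_p(1)$ and

$$\sup_{|x-x'|\le\epsilon_n}|\mathbb G_n(x)-\mathbb G_n(x')|=o_p(1)\quad\text{whenever }\epsilon_n\to0. \tag{A.10}$$

These statements are uniform, so they apply at points that depend on $\tau_\infty$.

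Put $\alpha=\log(d/\delta)$ and $\varphi_j(u)=(1-\gamma)\log g(u)+\log\rho_j(u,\tau_\infty)$. By (2) and (4),

$$\Lambda_{jt}=\alpha+\varphi_j(U_t)+e_{jt},\qquad e_{jt}=\log\frac{\rho_j(U_t,\tau_t)\,s_j(\tau_t)}{\rho_j(U_t,\tau_\infty)\,s_j(\tau_{t-1})}.$$

Theorem 3(iii) gives $\sum_t|e_{jt}|<\infty$ a.s. Since $\tilde I$ is Lipschitz, deleting $e_{jt}$ changes (8) by $O(1/(nh_n))=o(n^{-1/2})$ a.s., uniformly in the parameters.

We have $\varphi_1'\ge[\log(g^{1-\gamma}s_1)]'$. By Assumption 3, $\varphi_1'$ and $\varphi_2'-\varphi_1'$ are bounded below by a positive constant, uniformly in $(u,\gamma,\tau_\infty)$. Also $\varphi_1(\tau_\infty)=\varphi_2(\tau_\infty)$.

Let $\psi_j$ be the inverse of $\varphi_j$, extended by $0$ to the left of its range and by $1$ to the right. It is uniformly Lipschitz, with $r$ uniformly bounded derivatives on the range of $\varphi_j$. Put $x_j=\psi_j(-\alpha)$. Using $\tilde I(-\ell/h_n)=\int\mathbb 1\{\ell\le-h_nv\}\tilde I'(v)\,dv$ and (A.10), we obtain, uniformly in the parameters,

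$$\hat M_{nj}=\int\psi_j(-\alpha-h_nv)\tilde I'(v)\,dv-\tau+n^{-1/2}\mathbb G_n(x_j)+o_p(n^{-1/2}). \tag{A.11}$$

The integral is always $x_j+O(h_n)$. By Taylor's theorem, it is $x_j+O(h_n^r)$ when $x_j$ is bounded away from $0$ and $1$.

Choose any $\gamma\in\Gamma$, $\alpha=-\varphi_1(\tau_\infty)$ and $\tau=F_n(\tau_\infty)$. This point is in the parameter space with probability tending to one, and (A.11) is $o_p(n^{-1/2})$ there. This proves the claim about GMM minimizers.

Now evaluate (A.11) at the estimator. First, $\hat x_j=\hat\tau+o_p(1)$, so $\hat x_j$ is bounded away from $0$ and $1$ with probability tending to one. Hence

$$\hat\tau=\hat x_j+n^{-1/2}\mathbb G_n(\hat x_j)+o_p(n^{-1/2}),\qquad j=1,2.$$

Subtracting the two equations and using (A.10) gives $\hat x_1-\hat x_2=o_p(n^{-1/2})$. Since $\varphi_1(\hat x_1)=\varphi_2(\hat x_2)$, it follows that $(\varphi_2-\varphi_1)(\hat x_1)=o_p(n^{-1/2})$. The function $\varphi_2-\varphi_1$ vanishes at $\tau_\infty$ and has slope bounded away from zero. Therefore $\hat x_1-\tau_\infty=o_p(n^{-1/2})$, and

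$$\sqrt n(\hat\tau-\tau_\infty)=\mathbb G_n(\tau_\infty)+o_p(1).$$

Let $k=\lfloor n^{1/4}\rfloor$. Since $\tau_k\to\tau_\infty$, (A.10) shows that the right side equals

$$n^{-1/2}\sum_{t=k+1}^n\big[\mathbb 1\{U_t\le\tau_k\}-\tau_k\big]+o_p(1). \tag{A.12}$$

Given $\mathcal F_k$, the sum is a centered binomial variable, and $\tau_k(1-\tau_k)\to\tau_\infty(1-\tau_\infty)>0$. The Berry–Esseen theorem applied conditionally, followed by Slutsky's lemma, gives the result for $\hat\tau$.

For $\tilde\tau$, Theorem 1(ii) and the summability of $|\tau_t-\tau_\infty|$ give

$$\sqrt n(\tilde\tau-\tau_\infty)=n^{-1/2}\sum_{t=k+1}^n\big[\mathbb 1\{U_t\le\tau_{t-1}\}-\tau_{t-1}\big]+o_p(1).$$

The difference between this normalized sum and the one in (A.12) is a sum of martingale differences. Its variance is at most $n^{-1}\sum_{t=k+1}^n\mathrm E|\tau_{t-1}-\tau_k|$, which tends to zero. ∎

**Proof of Theorem 5.** (i) Dividends reveal $U_t$, and prices reveal $\tau_t$ through (4). Let $\phi_t$ be the piecewise linear increasing bijection of $[0,1]$ whose graph joins $(0,0)$, $(p_{1,t-1},\pi_{1t})$ and $(1,1)$. It is determined by the observations. Lemma 7 says that

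$$W_t=\phi_t\circ\dots\circ\phi_1\circ W_0.$$

If two economies generate the same observations, they have the same $\phi_t$ and $\tau_t$. Equation (3) then gives $\widetilde W_0(\tau_t)=W_0(\tau_t)$.

Conversely, suppose these equalities hold. By (3), the two economies have the same $\tau_0$. If their observations agree through date $t$, the display gives $\widetilde W_t(\tau_{t+1})=W_t(\tau_{t+1})$. So $\tau_{t+1}$ solves (5) in both economies, and their observations agree through date $t+1$.

(ii) By Theorem 3, the set $\{\tau_t:t\ge0\}$ a.s. misses some open interval in $(\tau_L,\tau_H)$ with rational endpoints. Some fixed interval $J$ is therefore missed with positive probability.

Modify $W_0$ inside $J$ so that it remains continuous and strictly increasing but has a different mean. Drive both economies with the same shocks. By (i), their observations coincide forever on an event of positive probability. No estimator can converge in probability to two different constants on that event. ∎

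**Proof of Proposition 6.** Let $\rho_j^\beta$ and $\lambda_j^\beta$ denote $\rho_j$ and $\lambda_j$ with $\beta$ in place of $\delta$. At the stated prices, returns are iid and equal

$$R_j(u)=g(u)\rho_j^\beta(u,\tau^*)/\beta.$$

They are continuous and nondecreasing, because $g$, $gs_1$ and $gs_2$ are. Hence the highest $\tau$-quantile of a portfolio return is $R^*(\tau)=\max_jR_j(\tau)$. It is attained only by tree 1 if $\tau<\tau^*$, and only by tree 2 if $\tau>\tau^*$.

Put $\sigma(\tau)=[d\,R^*(\tau)^{1-\gamma}]^{1/\gamma}$. When $\sigma(\tau)<1$, direct substitution shows that

$$V(w)=[1-\sigma(\tau)]^{-\gamma}\frac{w^{1-\gamma}}{1-\gamma}$$

solves the recursive problem, with saving rate $\sigma(\tau)$.

The function $\sigma$ is continuous, and $\sigma(\tau^*)=\beta$. Type $\tau^*$ is indifferent among all portfolios, has wealth $Y_t/(1-\beta)$, and consumes $Y_t$. So markets clear.

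For a nearby type holding tree $j$, the ratio $w_t/Y_t$ is multiplied each period by $\sigma(\tau)\rho_j^\beta(U_{t+1},\tau^*)/\beta$. By the strong law,

$$t^{-1}\log(w_t/Y_t)\to\lambda_j^\beta(\tau^*)+\log[\sigma(\tau)/\beta]\quad\text{a.s.}$$

The second term tends to zero as $\tau\to\tau^*$. Lemma 2 gives the sign of the first term in each case. ∎
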